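# LIPSCHITZ COORDINATES FOR REGULAR NONSMOOTH CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We prove that a Robinson-type regularity condition makes the feasible set of a Lipschitz cone constraint a Lipschitz manifold with boundary, although this set need not be an epigraph in any linear coordinates. The cone is assumed to have nonempty interior. Two settings are covered: compactly Lipschitzian mappings between arbitrary Banach spaces, under a pointwise condition, and arbitrary Lipschitz mappings from $\mathbb R^n$ into a Banach space, under a uniform condition. The second rests on a theorem about upper envelopes. If each member of a convex set of $L$-Lipschitz functions on $\mathbb R^n$ increases at unit rate in some direction of its own, then their supremum, when finite, becomes affine after a bi-Lipschitz change of variables whose constant depends only on $n$ and $L$. We deduce that regular compact feasible sets in $\mathbb R^n$ keep their bi-Lipschitz type under small Lipschitz perturbations.

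## 0. INTRODUCTION

For smooth constraints the Mangasarian-Fromovitz condition does much more than produce multipliers. Guddat, Jongen and Rückmann [7] showed that it makes the feasible set a topological manifold with boundary. A compact feasible set then keeps its topological type under perturbation, and the lower level sets of the objective change type only at Karush-Kuhn-Tucker (KKT) values. The structure and stability results were extended to smooth semi-infinite programs in [8].

For a Lipschitz constraint $-f(x)\in S$, Glover [5] proposed a form of Robinson's condition [12]. He obtained KKT conditions from it when $f$ is compactly Lipschitzian in the sense of Thibault [15] and $S$ has nonempty interior. From a uniform version, with an upper semi-continuous generalised Jacobian, he obtained metric regularity (see also [6, 9]). Such results give multipliers and estimates, but do not describe the feasible set. Our purpose is to describe it.

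To see the difficulty, write the constraint as $\theta(f(x))\le0$ with $\theta$ convex. Regularity at $a$ says that

$$0\notin\bigcup_{\lambda\in\partial\theta(f(a))}\partial(\lambda f)(a). \tag{1}$$

Thus every scalarisation $\lambda f$ has a direction of descent, which depends on $\lambda$. Clarke's implicit function theorem [2] and the theory of epi-Lipschitzian sets [13] require a single direction. By way of the chain rule [5, Theorem 2], they apply when $0$ lies outside the *closed convex hull* of the union in (1). For smooth $f$ the union is already convex. For Lipschitz $f$ it is not, and the feasible set may contain no segment issuing from $a$. The corresponding gap for equations is discussed in [1, 4]. Smoothing gives fibrations that approximate the data [10], and nonsmooth critical point theory gives homotopies [3], but neither gives coordinates for the original system.

We show that the convex hull is not needed. If $f$ is compactly Lipschitzian and (1) holds, then $\theta\circ f$ is locally affine in bi-Lipschitz coordinates (Theorem 2). On $\mathbb R^n$ the same is true for every Lipschitz $f$, with values in any Banach space, provided (1) holds uniformly. This covers semi-infinite systems with merely Lipschitz data. It comes from our envelope theorem (Theorem 1), whose constant does not depend on the number of constraints. In Section 2 we derive, for inequality constraints, bi-Lipschitz versions of the three conclusions of [7] recalled above.

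Several ingredients are familiar: sliding along a fixed direction, Whitney coverings [14], cut-offs and patching as used in Lipschitz topology (see [11]), and induction over strata in the spirit of Thom [16]. The passage from one multiplier to a weak* neighbourhood of it is the argument behind [5, Theorem 1]. The principal new step is the double induction in Proposition 1(b), which takes the place of compactness.

## 1. MAIN RESULTS

Throughout, $X\ne\{0\}$ and $Y$ are real Banach spaces with duals $X'$ and $Y'$, and $\mathbb R^n$ is Euclidean. We write $\partial$ for the Clarke subgradient and $B(x,r)$ for the open ball. For a continuous convex $\theta:Y\to\mathbb R$ we put

$$\partial_\varepsilon\theta(b)=\{\lambda\in Y':(\forall y)\ \theta(y)\ge\theta(b)+\lambda(y-b)-\varepsilon\}.$$

A homeomorphism is *$M$-bi-Lipschitz* if it and its inverse are $M$-Lipschitz.

DEFINITION: A function $g$ on an open set $U\subseteq X$ *rises at rate $c>0$ along the unit vector $v$* if $g(x+sv)\ge g(x)+cs$ whenever $s>0$ and $[x,x+sv]\subseteq U$. An *envelope* of a family of functions is the pointwise supremum of a nonempty subfamily, provided this is finite.

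For Lipschitz $g$, the condition $0\notin\partial g(a)$ means that $g$ rises along some vector on some ball about $a$. For fixed $c$ and $v$, the property passes to convex combinations and envelopes. Adding a locally $\varepsilon$-Lipschitz function lowers the rate by at most $\varepsilon$. If $g$ is $L$-Lipschitz, replacing $v$ by $v'$ lowers it by at most $L\|v-v'\|$. Note also that the envelopes of a convex family form a convex set.

**THEOREM 1.** *Let $\mathcal G$ be a convex set of $L$-Lipschitz functions on $\mathbb R^n$. Suppose each member rises at rate $1$ along some unit vector, which may depend on the member. Then for every envelope $\gamma$ of $\mathcal G$ there is an $M$-bi-Lipschitz homeomorphism $H$ of $\mathbb R^n$ such that*

$$\gamma(H(x))=\gamma(0)+x_1\qquad(x\in\mathbb R^n).$$

*The constant $M$ depends only on $n$ and $L$.*

Convexity cannot be omitted, as the family $\{x_1,-x_1\}$ shows.

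DEFINITION: A mapping $f:X\to Y$ is *compactly Lipschitzian* at $a$ if it is Lipschitz near $a$ and for each $v\in X$ there is a compact set $K(v)\subseteq Y$ such that

$$\operatorname{dist}\big(t^{-1}[f(x+tv)-f(x)],K(v)\big)\to0\qquad(x\to a,\ t\downarrow0).$$

The mappings given this name in [5] have this property. So do all strictly differentiable mappings, and all Lipschitz mappings into finite dimensional spaces.

DEFINITION: Let $\theta:Y\to\mathbb R$ be continuous and convex, and let $f$ be Lipschitz near $a$. We say that $a$ is *regular* for $(\theta,f)$ if one of the following holds.

- (R1) $f$ is compactly Lipschitzian at $a$ and (1) holds.
- (R2) $X=\mathbb R^n$, and there are $c>0$ and a ball $B$ about $a$ such that, for each $\lambda\in\partial_c\theta(f(a))$, the function $\lambda f$ rises on $B$ at rate $c$ along some unit vector.

For a perturbation $e$ we write $\|e\|_{\rm Lip}=\sup\|e(x)\|+\operatorname{Lip}e$.

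**THEOREM 2.** *Let $a$ be regular for $(\theta,f)$.*

*(i) There are a bi-Lipschitz homeomorphism $H$ of $X$ fixing $a$, and a nonzero $\ell\in X'$, such that*

$$\theta(f(H(x)))=\theta(f(a))+\ell(x-a)\qquad\text{for all $x$ near $a$.}$$

*(ii) There are $r,\delta,M>0$ with the following property. For each $e:B(a,2r)\to Y$ with $\|e\|_{\rm Lip}\le\delta$ there is an $M$-bi-Lipschitz homeomorphism $H_e$ of $X$, equal to the identity off $B(a,2r)$, such that $\theta\circ f\circ H_e=\theta\circ(f+e)$ on $B(a,r)$.*

Both theorems will follow from a stability property, for which we need some notation. For an open set $V$ let $|p|_V$ be the supremum over $V$ of the local Lipschitz constants of $p$. For $V\neq X$ let $d_V(x)=\operatorname{dist}(x,X\setminus V)$, and let $\operatorname{Lip}_0(V)$ be the set of Lipschitz functions on $X$ that vanish off $V$.

Suppose $w$ is continuous on $X$ and vanishes off $V$. Cutting a segment at its first and last points outside $V$ shows that

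$$\operatorname{Lip}w=|w|_V,\qquad |w(x)|\le|w|_V\,d_V(x). \tag{2}$$

We write *$p\sim q$ in $V$ with constant $M$* if $q=p\circ H$ on $V$ for some $M$-bi-Lipschitz homeomorphism $H$ of $X$ that is the identity off $V$. This relation is symmetric, and transitive with the constants multiplying. If $V'\subseteq V$ and $p=q$ on $V\setminus V'$, then equivalence in $V'$ implies equivalence in $V$.

DEFINITION: A function $\varphi$ is *$M$-stable* on the open set $U$ if $p\sim p+w$ in $V$ with constant $M$ whenever $V\subseteq U$ is open, $V\ne X$, and

$$|p-\varphi|_V\le1/M,\qquad w\in\operatorname{Lip}_0(V),\qquad\operatorname{Lip}w\le1/M.$$

Stability passes to open subsets of $U$ and to larger values of $M$.

**LEMMA 1.** *Suppose $|\varphi|_U\le L$ and $\varphi$ rises on $U$ at rate $c\le L$ along $v$. Then $\varphi$ is $M$-stable on $U$, with $M=\max\{4/c,\,1+8L/c\}$.*

PROOF: Take $V,p,w$ as in the definition and put $q=p+w$. On $V$ both $p$ and $q$ rise at rate $c/2$ along $v$ and are locally $2L$-Lipschitz. By (2), $|w|\le cd_V/4$. Hence for $x\in V$ there is a unique $s(x)$ with

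$$|s(x)|\le d_V(x)/2,\qquad p(x+s(x)v)=q(x).$$

Put $s=0$ off $V$, and $H(x)=x+s(x)v$. If $x,x'$ lie in a small enough ball in $V$, then

$$|p(x'+s(x)v)-q(x')|\le4L\|x-x'\|,$$

so $|s(x')-s(x)|\le(8L/c)\|x-x'\|$. By (2), $H$ is $M$-Lipschitz on $X$.

Interchanging $p$ and $q$ gives an $M$-Lipschitz map $\tilde H$ with $q\circ\tilde H=p$. Both maps preserve each component of $V\cap(x+\mathbb Rv)$, on which $p$ and $q$ are strictly increasing. Therefore $\tilde H=H^{-1}$. □

The next lemma removes a closed set on which $\varphi$ agrees with a stable function.

**LEMMA 2.** *Let $K$ be relatively closed in the open set $U$. Let $|\varphi|_U,|\psi|_U\le L$ and $\varphi=\psi$ on $K$. Suppose that $\varphi_t=(1-t)\varphi+t\psi$ is $M$-stable on $U\setminus K$ for every $t\in[0,1]$.*

*(i) If $U\ne X$, then $\varphi$ is equivalent in $U\setminus K$ to a function that equals $\psi$ on a neighbourhood of $K$.*

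*(ii) If $\psi$ is $M$-stable on $U$, then $\varphi$ is $M'$-stable on $U$, where $M'$ depends only on $M$ and $L$.*

PROOF: Fix an open $V\subseteq U$ with $V\ne X$, and replace $K$ by $K\cap V$, which we may suppose nonempty. Write $d=d_V$ and $\rho=\operatorname{dist}(\cdot,K)$. For $k\ge1$ put

$$W_k=\{x\in V:\rho(x)<2^{-k}d(x)\},\qquad\chi_k=\min\{1,(2-2^{k+1}\rho/d)^+\}.$$

Then $\chi_k=1$ on $W_{k+1}$ and $\chi_k=0$ on $V\setminus W_k$. Where $\rho\le2^{-k}d$, the local Lipschitz constant of $\chi_k$ is at most $2^{k+2}/d$, and $|\psi-\varphi|\le2L\rho$. It follows from (2) that $u_k=\chi_k(\psi-\varphi)$, extended by zero, belongs to $\operatorname{Lip}_0(W_k\setminus K)$ and has Lipschitz constant at most $10L$.

Let $N=\lceil10LM\rceil$ and $u=(u_1+\dots+u_N)/N$. Given $p$ with $|p-\varphi|_V\le1/M$, put $p_k=p+(u_1+\dots+u_k)/N$. On $W_{k+1}$ we have $p_k-\varphi_{k/N}=p-\varphi$. Stability of $\varphi_{k/N}$ therefore gives $p_k\sim p_{k+1}$ in $W_{k+1}\setminus K$, for $0\le k<N$. Thus

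$$p\sim p+u\ \text{ in $V\setminus K$ with constant $M^N$, whenever }|p-\varphi|_V\le1/M. \tag{3}$$

Since $\varphi+u=\psi$ on $W_{N+1}$, this proves (i).

For (ii) let $\delta=2^{-N-5}/M$. Suppose $|p-\varphi|_V\le\delta$, $w\in\operatorname{Lip}_0(V)$ and $\operatorname{Lip}w\le\delta$. Put $w_1=\chi_{N+1}w$. Since $|w|\le\delta d$, we have $w_1\in\operatorname{Lip}_0(W_{N+1})$ and $\operatorname{Lip}w_1\le1/(2M)$. Also $w-w_1\in\operatorname{Lip}_0(V\setminus K)$ and $\operatorname{Lip}(w-w_1)\le1/M$. Hence, in $V$,

$$p\ \sim\ p+u\ \sim\ p+u+w_1\ \sim\ p+w_1\ \sim\ p+w.$$

The first and third equivalences are (3). The second uses stability of $\psi$ on $W_{N+1}$, and the fourth uses stability of $\varphi$ on $V\setminus K$. We may take $M'=\max\{1/\delta,M^{2N+2}\}$. □

**LEMMA 3.** *Suppose $|\varphi_i|_U\le L$ for $i=1,\dots,N$, and every convex combination of the $\varphi_i$ is $M$-stable on $U$. Then $\varphi=\max_i\varphi_i$ is $M'$-stable on $U$, where $M'$ depends only on $M$, $L$ and $N$.*

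PROOF: We use induction on $N$, the case $N=1$ being trivial. Let $K=\{x\in U:\varphi(x)=\varphi_N(x)\}$. On $U\setminus K$,

$$(1-t)\varphi+t\varphi_N=\max_{i<N}\,[(1-t)\varphi_i+t\varphi_N].$$

By the induction hypothesis this function is stable there, with a constant independent of $t$. Now apply Lemma 2(ii) with $\psi=\varphi_N$. □

The following two lemmas are finite dimensional.

**LEMMA 4.** *Let $U$ be a proper open subset of $\mathbb R^n$. If $\varphi$ is $M$-stable on every ball $B(x,d_U(x)/M)$, $x\in U$, then it is $M'$-stable on $U$, where $M'$ depends only on $M$ and $n$.*

PROOF: We may suppose $M\ge10$. Given an open $V\subseteq U$, choose a maximal set of points $x_i\in V$ for which the balls $B(x_i,r_i/8)$ are disjoint, where $r_i=d_V(x_i)/M$. The balls $B(x_i,r_i/2)$ then cover $V$.

If two of the balls $B_i=B(x_i,r_i)$ meet, their radii differ by a factor of at most $2$. Comparing volumes gives an integer $\kappa=\kappa(n)$ such that the $B_i$ split into $\kappa$ families of disjoint balls. Enlarging $\kappa$, normalised tent functions give a partition of unity on $V$ with $\chi_i\in\operatorname{Lip}_0(B_i)$ and $\operatorname{Lip}\chi_i\le\kappa/r_i$.

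Let $\delta=1/(4\kappa^2M^2)$, and suppose $|p-\varphi|_V\le\delta$, $w\in\operatorname{Lip}_0(V)$ and $\operatorname{Lip}w\le\delta$. On $B_i$ we have $|w|\le2M\delta r_i$, so $\operatorname{Lip}(\chi_iw)\le3\kappa M\delta$. The same bound holds for the sum of the $\chi_iw$ over any one family.

Add these $\kappa$ sums to $p$ in turn. Each intermediate function $p'$ satisfies $|p'-\varphi|_V\le1/M$. Each addition is therefore realised, on each ball of the family, by an $M$-bi-Lipschitz homeomorphism that is the identity off that ball. These patch to an $M$-bi-Lipschitz homeomorphism of $\mathbb R^n$, because a segment leaving one ball passes through a point in no ball of the family. So $p\sim p+w$ with constant $M^\kappa$. □

**LEMMA 5.** *Let $\mathcal F$ be a nonempty family of $L$-Lipschitz functions on an open set $U\subseteq\mathbb R^n$, with finite supremum $\phi$. Let $W\subseteq U$ be open with $W\ne\mathbb R^n$, and let $0<\varepsilon\le L$. There is an envelope $\psi$ of the functions*

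$$x\mapsto g(x)-\varepsilon\|x-z\|\qquad(g\in\mathcal F,\ z\in U)$$

*such that $\psi=\phi$ on $U\setminus W$ and, on each ball $B(x_0,d_W(x_0)/4)$ with $x_0\in W$, $\psi$ is the maximum of at most $m_0$ of these functions. Here $m_0$ depends only on $n$ and $L/\varepsilon$.*

PROOF: Write $d=d_W$ and $\eta=\varepsilon/(24L)$. Let $Z\subseteq W$ be maximal subject to $\|z-z'\|\ge\eta\min\{d(z),d(z')\}$ for distinct $z,z'\in Z$. For $z\in Z$ choose $g_z\in\mathcal F$ with $g_z(z)\ge\phi(z)-L\eta d(z)$.

Let $\psi$ be the supremum of the displayed functions over the pairs $(g_z,z)$ with $z\in Z$, together with all pairs $(g,z)$ with $z\in U\setminus W$. Clearly $\psi\le\phi$, with equality on $U\setminus W$.

For $x\in W$, maximality gives $z\in Z$ with $\|x-z\|\le\eta d(x)$. Then

$$g_z(x)-\varepsilon\|x-z\|\ \ge\ \phi(x)-5L\eta d(x)\ >\ \phi(x)-\varepsilon d(x)/4.$$

So pairs with $\|x-z\|\ge d(x)/4$ do not contribute to $\psi(x)$. On $B(x_0,d(x_0)/4)$ this leaves only the points of $Z$ in $B(x_0,9d(x_0)/16)$. These are at least $7\eta d(x_0)/16$ apart, which bounds their number. □

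**PROPOSITION 1.** *Let $\mathcal G$ be a convex set of $L$-Lipschitz functions on a convex open set $U\subseteq X$, and let $0<c\le L$. Suppose that one of the following holds.*

*(a) $\mathcal G=\mathcal G_1\cup\dots\cup\mathcal G_N$, and for each choice of $t_i\ge0$ with $\sum t_i=1$, all members of $\sum t_i\mathcal G_i$ rise at rate $c$ along a common unit vector.*

*(b) $X=\mathbb R^n$, and each member of $\mathcal G$ rises at rate $c$ along some unit vector.*

*Then every envelope of $\mathcal G$ is $M$-stable on $U$, where $M$ depends only on $L$, $c$ and, respectively, $N$ or $n$.*

PROOF: Let $\gamma$ be the supremum of $\mathcal F\subseteq\mathcal G$.

(a) The function $\gamma$ is the maximum of the functions $\sup(\mathcal F\cap\mathcal G_i)$, empty families being omitted. Each convex combination of these is an envelope of some $\sum t_i\mathcal G_i$, and so rises at rate $c$. Apply Lemmas 1 and 3.

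(b) Let $\mathcal G^+$ be the convex set of all $g+u$ with $g\in\mathcal G$ and $\operatorname{Lip}u\le c/8$. Its members are $2L$-Lipschitz. Fix a $c/(16L)$-net $v_1,\dots,v_N$ of the unit sphere, with $N$ depending only on $n$ and $L/c$. Each member of $\mathcal G^+$ rises at rate $3c/4$ along some $v_j$. For $s\in[0,1]$ consider the following assertion.

> $P(s)$: There is $M$, depending only on $n,L,c,s$, such that $\sigma\gamma+(1-\sigma)g$ is $M$-stable on $U$ for all $\sigma\in[0,s]$ and $g\in\mathcal G^+$.

Lemma 1 gives $P(0)$, and we want $P(1)$. With $\tau=c/(32L)$, it suffices to deduce $P(\min\{s+\tau,1\})$ from $P(s)$. So assume $P(s)$, and fix $0\le\sigma\le\min\{s+\tau,1\}$, $g\in\mathcal G^+$ and an open $V\subseteq U$ with $V\ne\mathbb R^n$.

Let $\mathcal F_j$ consist of those $g'\in\mathcal F$ for which $\sigma g'+(1-\sigma)g$ rises at rate $3c/4$ along $v_j$. These families cover $\mathcal F$. Discard the empty ones and renumber. Put

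$$\gamma_j=\sup\mathcal F_j,\qquad K_j=\{x\in U:\gamma(x)=\gamma_j(x)\},\qquad V_j=V\setminus\bigcup_{i>j}K_i.$$

The $K_j$ are relatively closed and cover $U$. Thus the $V_j$ are open, with $V_0=\emptyset$, $V_N=V$ and $V_{j-1}=V_j\setminus K_j$.

Call $\psi$ *$m$-simple* on an open set $W$ if on each ball $B(x,d_W(x)/m)$, $x\in W$, it is the maximum of at most $m$ members of $\mathcal G^+$. This property passes to open subsets. A convex combination of an $m$-simple and an $m'$-simple function is $mm'$-simple. Write

$$\Phi(t,\psi)=\sigma[(1-t)\gamma+t\psi]+(1-\sigma)g.$$

We claim that, for all $t\in[0,1]$ and all $\psi$ that are $m$-simple on $V_j$, the function $\Phi(t,\psi)$ is stable on $V_j$ with a constant depending only on $j,m,n,L,c,s$. Taking $j=N$, $t=0$ and $\psi=g$ will then finish the proof.

We prove the claim by induction on $j$, for all $m$ at once. There is nothing to prove for $j=0$. Let $j\ge1$ and put $\sigma'=\sigma(1-t)$.

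*Case 1: $\sigma'\le s$.* On each ball $B(x,d_{V_j}(x)/m)$, the function $\Phi(t,\psi)$ is the maximum of at most $m$ functions of the form $\sigma'\gamma+(1-\sigma')g''$ with $g''\in\mathcal G^+$. Their convex combinations have the same form, and so are uniformly stable by $P(s)$. Lemmas 3 and 4 give the claim.

*Case 2: $\sigma'>s$.* Now $\sigma t<\tau$. Apply Lemma 5 to $\mathcal F_j$, with $W=V_{j-1}$ and $\varepsilon=c/8$, and call the resulting function $\psi_j$. Taking $m_0\ge4$, it is $m_0$-simple on $V_{j-1}$, and it equals $\gamma$ on $K_j\cap V_j$. Moreover $\sigma\psi_j+(1-\sigma)g$ rises at rate $5c/8$ along $v_j$. On $V_j$ define

$$\Psi=\sigma[(1-t)\psi_j+t\psi]+(1-\sigma)g.$$

This differs from $\sigma\psi_j+(1-\sigma)g$ by $\sigma t(\psi-\psi_j)$, whose local Lipschitz constant is at most $4L\tau=c/8$. So $\Psi$ rises at rate $c/2$, and is stable on $V_j$ by Lemma 1. It agrees with $\Phi(t,\psi)$ on $K_j\cap V_j$.

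For $r\in[0,1]$ we have

$$(1-r)\Phi(t,\psi)+r\Psi=\Phi(t',\psi'),$$

where $t'=t+r(1-t)$ and $\psi'$ is a convex combination of $\psi$ and $\psi_j$. As $\psi'$ is $mm_0$-simple on $V_{j-1}$, the induction hypothesis makes these functions uniformly stable on $V_{j-1}=V_j\setminus K_j$. Lemma 2(ii) gives the claim. □

PROOF OF THEOREM 1: We may assume that $\mathcal G$ is closed under the addition of constants. Choose $g\in\mathcal G$ with $g(0)=\gamma(0)$, rising at rate $1$ along $v$. By Proposition 1(b) the functions $\gamma_t=(1-t)\gamma+tg$ are $M$-stable, with $M=M(n,L)$.

Let $V=\mathbb R^n\setminus\{0\}$. Then $g-\gamma\in\operatorname{Lip}_0(V)$, with Lipschitz constant at most $2L$. Hence $\gamma_{k/N}\sim\gamma_{(k+1)/N}$ in $V$ for $N=\lceil2LM\rceil$, and so $\gamma\sim g$ with constant $M^N$. The same argument, with Lemma 1 in place of the proposition, gives $g\sim\gamma(0)+\langle v,\cdot\rangle$. An orthogonal transformation completes the proof. □

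PROOF OF THEOREM 2: Put $b=f(a)$. The sets $\partial_\varepsilon\theta(b)$ are convex and weak* compact, and they decrease to $\partial\theta(b)$ as $\varepsilon\downarrow0$. Each of them, for $\varepsilon>0$, contains $\partial\theta(y)$ for all $y$ near $b$. We first find $\varepsilon,c>0$ and a ball $B$ about $a$ such that, with $\Lambda=\partial_\varepsilon\theta(b)$, the convex family

$$\mathcal G=\{\lambda f+u:\lambda\in\Lambda,\ \operatorname{Lip}u\le c/2\}$$

satisfies a hypothesis of Proposition 1 on $B$, with rate $c/2$. Under (R2), hypothesis (b) is immediate.

Assume (R1). For $\mu\in\partial\theta(b)$ the function $\mu f$ rises near $a$ at some rate $3c_\mu$ along a unit vector $v_\mu$. Put

$$O_\mu=\Big\{\lambda\in\partial_1\theta(b):\max_{y\in K(v_\mu)}|(\lambda-\mu)y|<c_\mu\Big\}.$$

This set is relatively weak* open, since $\partial_1\theta(b)$ is bounded and $K(v_\mu)$ is compact. On a small ball $B_\mu$ about $a$, the difference quotients of $f$ along $v_\mu$ are so close to $K(v_\mu)$ that $|\lambda-\mu|\le2c_\mu$ on them for every $\lambda\in O_\mu$. All such $\lambda f$ therefore rise on $B_\mu$ at rate $c_\mu$ along $v_\mu$.

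Finitely many of the $O_\mu$ cover $\partial\theta(b)$, and hence cover $\Lambda$ for some $\varepsilon\in(0,1]$. Let $B$ be the smallest of the corresponding balls and $c$ the smallest of the rates. By compactness there is a convex weak* neighbourhood $\mathcal N$ of $0$ such that each set $(\lambda+\mathcal N)\cap\Lambda$, $\lambda\in\Lambda$, lies in one of these $O_\mu$. Cover $\Lambda$ by finitely many sets $Q_i=(\lambda_i+\mathcal N)\cap\Lambda$ with $\lambda_i\in\Lambda$. For convex weights $t_i$,

$$\sum t_iQ_i\subseteq\Big(\sum t_i\lambda_i+\mathcal N\Big)\cap\Lambda.$$

So hypothesis (a) holds, with $\mathcal G_i$ defined by $\lambda\in Q_i$.

In either case, shrink $B$ and choose $\delta>0$ so that $\|e\|_{\rm Lip}\le\delta$ implies $\partial\theta(f(x)+e(x))\subseteq\Lambda$ for $x\in B$, and $\operatorname{Lip}(\lambda e)\le c/2$ for $\lambda\in\Lambda$. With $\theta^*$ the convex conjugate,

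$$\theta\circ(f+e)=\sup_{\lambda\in\Lambda}\,[\lambda f+\lambda e-\theta^*(\lambda)]$$

is then an envelope of $\mathcal G$ on $B$. By Proposition 1 there is $M$ such that

$$\gamma_t=(1-t)\,\theta\circ f+t\,\theta\circ(f+e)\ \text{ is $M$-stable on $B$ for }0\le t\le1,\ \|e\|_{\rm Lip}\le\delta. \tag{4}$$

(i) Take $\mu\in\partial\theta(b)$ and put $g=\theta(b)+\mu(f-b)\in\mathcal G$. The convex combinations of $\theta\circ f$ and $g$ are envelopes of $\mathcal G$. Lemma 2(i), with $K=\{a\}$, gives a bi-Lipschitz $H_1$ fixing $a$ such that $\theta\circ f\circ H_1=g$ near $a$.

Let $g$ rise along $v$, and choose $\ell\in X'$ with $\ell(v)=1$. Lemmas 1 and 2(i) give a bi-Lipschitz $H_2$ fixing $a$ such that $g\circ H_2=\theta(b)+\ell(\cdot-a)$ near $a$. Take $H=H_1\circ H_2$.

(ii) Write $B=B(a,2r)$, and let $L$ be a Lipschitz constant for $\mathcal G$. Put $N=\lceil4LM\rceil$ and $B_k=B(a,2r-kr/N)$. For $0\le k<N$ choose $\chi_k\in\operatorname{Lip}_0(B_k)$ with values in $[0,1]$, equal to $1$ on $B_{k+1}$, and with $\operatorname{Lip}\chi_k\le N/r$.

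Decrease $\delta$ so that $|\gamma_1-\gamma_0|\le r/(2M)$ on $B$. Then $w_k=\chi_k(\gamma_1-\gamma_0)/N$ has Lipschitz constant at most $1/M$. On $B_k$ we have $\gamma_0+w_0+\dots+w_{k-1}=\gamma_{k/N}$. By (4), the addition of each $w_k$ is realised by an $M$-bi-Lipschitz homeomorphism. The final sum equals $\gamma_1$ on $B_N=B(a,r)$, and the composite homeomorphism is $M^N$-bi-Lipschitz. □

EXAMPLE 1. Nonlinear coordinates are needed even for two constraints in the plane. Let $\phi(t)=t\sin\log|t|$, with $\phi(0)=0$, and put

$$f_\pm(x)=\pm(x_2-\phi(x_1))-x_1/2,\qquad\theta(y)=\max\{y_+,y_-\}.$$

A convex combination of $f_+$ and $f_-$ with unequal weights has a nonzero constant derivative in $x_2$. With equal weights it is $-x_1/2$. So (R1) holds at $0$.

The feasible set is $\{|x_2-\phi(x_1)|\le x_1/2\}$. It contains no segment issuing from $0$, since no slope stays within $1/2$ of $\sin\log t$ as $t\downarrow0$. Hence it is not locally an epigraph in any linear coordinates, and $0\in\partial(\theta\circ f)(0)$.

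EXAMPLE 2. Condition (1) alone is not sufficient, even when $X=\mathbb R$ and $Y$ is a Hilbert space. For $k\ge1$ let $\phi_k(x)$ be the distance from $-x$ to $\mathbb R\setminus(2^{-k},2^{1-k})$. Define

$$f(x)=\big((4\phi_k(x))_k,\ x\big)\in\ell_2\times\mathbb R,\qquad\theta(y,s)=\|y\|+s.$$

Then $f$ is Lipschitz. Each $\lambda\in\partial\theta(0)$ has the form $(\mu,1)$ with $\mu_k\to0$, so $\partial(\lambda f)(0)=\{1\}$. However, $\theta\circ f$ is negative at $-2^{-k}$ and positive at $-3\cdot2^{-k-1}$, so Theorem 2(i) fails. Thus neither the compactness in (R1) nor the uniformity in (R2) can simply be dropped.

## 2. APPLICATION TO OPTIMISATION

We now consider the problem

$$\text{(P)}\qquad\text{Minimise }h(x)\quad\text{subject to }f(x)\in D,$$

where $h:X\to\mathbb R$ and $f:X\to Y$ are locally Lipschitz, and $D\subseteq Y$ is a closed convex set with nonempty interior. A cone constraint corresponds to $D=-S$. Let $F$ denote the feasible set and $N_D(y)$ the normal cone to $D$ at $y$.

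DEFINITION: The constraint is *regular* at $a\in F$ if one of the following holds.

- (C1) $f$ is compactly Lipschitzian at $a$, and $0\notin\partial(\lambda f)(a)$ for every nonzero $\lambda\in N_D(f(a))$.
- (C2) $X=\mathbb R^n$, and there are $c>0$ and a ball $B$ about $a$ such that $\lambda f$ rises on $B$ at rate $c$ along some unit vector whenever $\|\lambda\|=1$ and $\sup_D\lambda\le\lambda f(a)+c$.

REMARK. The second part of (C1) is the absence of abnormal multipliers. For cones in reflexive spaces it follows from the generalised Robinson condition (RRC), as is shown in [5] on the way to Theorem 5 there.

Condition (C2) follows from the hypotheses of [5, Theorem 4] when $C=X=\mathbb R^n$. Indeed, let $\rho$ be the constant in the uniform condition (URRC), and let $\lambda\in S^*$ satisfy $\|\lambda\|=1$ and $\lambda f(a)\ge-\rho/4$. By (URRC), the convex set $\partial(\lambda f)(a)$ is at distance at least $3\rho/4$ from $0$. Strong upper semi-continuity of the generalised Jacobian keeps $\partial(\lambda f)(x)$ within $\rho/4$ of this set on a ball independent of $\lambda$. Separation and the mean value theorem give (C2) with $c=\rho/4$.

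**THEOREM 3.** *Suppose the constraint of (P) is regular at $a\in F$ and $f(a)$ lies on the boundary of $D$. Then there are a bi-Lipschitz homeomorphism $H$ of $X$ fixing $a$, and a nonzero $\ell\in X'$, such that for $x$ near $a$*

$$H(x)\in F\iff\ell(x-a)\le0.$$

*In particular, if the constraint is regular at every feasible point, then $F$ is a Lipschitz manifold with boundary, modelled on $X$.*

PROOF: Fix $y_0\in\operatorname{int}D$ and put

$$\theta(y)=\inf\{t>0:y-y_0\in t(D-y_0)\}-1.$$

This function is convex and Lipschitz, $D=\{\theta\le0\}$, and $\theta$ vanishes exactly on the boundary of $D$. Let $b=f(a)$, $0\le\varepsilon\le1/2$ and $\lambda\in\partial_\varepsilon\theta(b)$. Testing the subgradient inequality at the points of $D$, and then at $y_0$, gives

$$\sup_D\lambda\le\lambda b+\varepsilon,\qquad\|\lambda\|\ge\frac1{2\|b-y_0\|}.$$

Hence (C1) implies (R1), and (C2) implies (R2) with a smaller constant. Apply Theorem 2(i). The feasible points with $f(a)\in\operatorname{int}D$ are interior to $F$, which gives the last assertion. □

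For the system studied in [5] we obtain the following. No separability or reflexivity is required, and the assumption on $C$ is automatic in finite dimensions.

**COROLLARY 1.** *Let $S\subseteq Y$ be a closed convex cone with nonempty interior. Let $C\subseteq X$ be a closed convex set with nonempty interior in its closed affine hull $E$. Let $a$ satisfy $-f(a)\in S$ and $a\in C$, with $f$ compactly Lipschitzian at $a$. Suppose that no nonzero $\lambda\in S^*$ satisfies*

$$\lambda f(a)=0,\qquad0\in\partial(\lambda f)(a)+N_C(a).$$

*Then, near $a$, the set $\{x\in C:-f(x)\in S\}$ coincides either with $E$ or with the image of a closed half-space of $E$ under a bi-Lipschitz homeomorphism of $E$.*

PROOF: By the Hahn-Banach theorem, each Clarke subgradient of $\lambda f|_E$ at $a$ extends to one of $\lambda f$. The hypothesis therefore passes to $f|_E$, and we may assume $E=X$. The mapping $x\mapsto(f(x),x)$ and the set $D=(-S)\times C$ then satisfy (C1) at $a$. □

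EXAMPLE 3. Consider the semi-infinite system $f_i(x)\le0$, $i\in I$, on $\mathbb R^n$. Here $I$ is an arbitrary set, and the $f_i$ have a common Lipschitz constant and are uniformly bounded at the feasible point $a$. Suppose that, on a fixed ball about $a$, every convex combination of the constraints with $f_i(a)\ge-c$ rises at rate $c$ along some unit vector. Then (C2) holds with a smaller constant, where $Y=\ell_\infty(I)$ and $D$ is the nonpositive cone.

Indeed, a functional $\lambda$ of norm one that is bounded above on $D$ is a finitely additive probability. If $\lambda f(a)\ge-\eta$, it gives mass at most $\eta/c$ to the indices with $f_i(a)<-c$. Its normalised restriction to the other indices is a weak* limit of finitely supported probabilities on them. Since the unit sphere is compact, rising at rate $c$ along some vector survives pointwise limits.

We turn to the global results.

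**THEOREM 4.** *Let $X=\mathbb R^n$. Suppose $F$ is compact and the constraint is regular at each of its points. Let $\Omega$ be a bounded open set containing $F$. Then there is $\delta>0$ such that, for every $e:\overline\Omega\to Y$ with $\|e\|_{\rm Lip}\le\delta$, some bi-Lipschitz homeomorphism of $\mathbb R^n$, equal to the identity off $\Omega$, maps $F$ onto*

$$\{x\in\Omega:f(x)+e(x)\in D\}.$$

PROOF: Take $\theta$ as in Theorem 3 and $\gamma_t$ as in (4). The set $\Sigma=\{\gamma_0=0\}$ is compact. By (4) it is covered by balls $B_1,\dots,B_k\subseteq\Omega$ on each of which every $\gamma_t$ is $M$-stable, for suitable $M$ and $\delta$. Choose nonnegative $\chi_i\in\operatorname{Lip}_0(B_i)$ whose sum $\chi$ is at most $1$ and equals $1$ on an open neighbourhood $W$ of $\Sigma$. Decrease $\delta$ so that

$$|\gamma_1-\gamma_0|<|\gamma_0|\quad\text{on the compact set }\overline\Omega\setminus W. \tag{5}$$

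Let $\tau=1/N$, with $N$ so large that the Lipschitz constants of the functions $w_i=\tau\chi_i(\gamma_1-\gamma_0)$ have sum at most $1/M$. For $0\le t\le1-\tau$, add $w_1,\dots,w_k$ to $\gamma_t$ in turn. Stability on the $B_i$ gives

$$\gamma_t\ \sim\ \gamma_t+\tau\chi(\gamma_1-\gamma_0)\quad\text{in }\Omega.$$

The function on the right equals $\gamma_{t+\tau}$ on $W$. Off $W$, both it and $\gamma_{t+\tau}$ have the sign of $\gamma_0$, by (5). Hence the subsets $\{\gamma_t\le0\}$ and $\{\gamma_{t+\tau}\le0\}$ of $\Omega$ correspond under a bi-Lipschitz homeomorphism that is the identity off $\Omega$. The result follows after $N$ steps. □

Call $a\in F$ a *KKT point* if $0\in\partial h(a)+\partial(\lambda f)(a)$ for some $\lambda\in N_D(f(a))$. Write $F_s=\{x\in F:h(x)\le s\}$.

**COROLLARY 2.** *Let $X=\mathbb R^n$ and $\alpha<\beta$. Suppose $F_\beta$ is compact, (C1) holds at each of its points, and no KKT point has its value of $h$ in $[\alpha,\beta]$. Then a bi-Lipschitz homeomorphism of $\mathbb R^n$ maps $F_\alpha$ onto $F_\beta$.*

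PROOF: For $s\in[\alpha,\beta]$, the set $F_s$ is defined by the constraint

$$(h(x)-s,\ f(x))\in(-\infty,0]\times D,$$

whose left side is compactly Lipschitzian at each $a\in F_s$. Let $(\tau,\lambda)$ be a nonzero normal at such a point, and suppose $0\in\partial(\tau h+\lambda f)(a)$. If $\tau=0$, this contradicts (C1). If $\tau>0$, then $h(a)=s$, and the sum rule makes $a$ a KKT point, which is also excluded. So the enlarged constraint satisfies (C1) throughout $F_s$.

Apply Theorem 4, with $\Omega\supseteq F_\beta$ and constant perturbations. It shows that the class of $F_s$ under bi-Lipschitz homeomorphisms of $\mathbb R^n$ is locally constant on $[\alpha,\beta]$. It is therefore constant. □

**CONCLUSION.** For cones with nonempty interior, the regularity conditions that yield multipliers also determine the local bi-Lipschitz geometry of the feasible set. The pointwise condition suffices for compactly Lipschitzian mappings between Banach spaces, and the uniform condition suffices for all Lipschitz mappings on $\mathbb R^n$. Our coordinates straighten the feasible set as a whole. We make no claim about the individual constraints, or about nonsmooth equality constraints. We do not know whether Theorem 1 remains true in infinite dimensional spaces, or whether its constant can be taken independent of $n$.
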